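# Envy-freeness in hedonic games with maximum degree 3: a dichotomy in the coalition size

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKay, Cseh and Manlove proved that it is NP-complete to decide whether an additively separable hedonic game has an envy-free partition into triples, even if preferences are binary and symmetric and the underlying graph has maximum degree 3. They conjectured that their hardness reductions extend to every fixed coalition size $k\ge3$.

We determine exactly how far this result extends. Under the same restrictions, the decision problem is NP-complete for each fixed $k\ge 3$ that is not divisible by 60, and solvable in linear time for each fixed $k$ that is divisible by 60. If $k$ is a sufficiently large multiple of 60, then an envy-free partition always exists, provided that the number of agents is a multiple of $k$ and at least $1400k^2$. Allowing maximum degree $O(\log k)$ makes the problem NP-complete for every fixed $k\ge3$.

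## 1 Introduction

### 1.1 Background and motivation

This paper concerns the division of agents into coalitions of a prescribed size $k$. Some pairs of agents are friends, and an agent's utility is the number of its friends in its coalition. A partition is envy-free if nobody would gain by taking another agent's place.

For $k=3$, McKay, Cseh and Manlove [13] located the boundary of tractability. The existence of an envy-free partition can be decided in linear time if every agent has at most two friends, and the problem is NP-complete if three friends are allowed. In their conclusion they conjectured that their NP-hardness reductions generalise to each fixed $k\ge3$.

The natural way to generalise such a reduction is to add groups of agents that cannot be separated and that fill the extra places. The bound of three friends limits these groups. We show that every such game can be split into parts of at most six agents so that nobody prefers another part. Since $\operatorname{lcm}(1,\dots,6)=60$, multiples of 60 are therefore candidates for exceptions. We prove that they are exceptions, and that there are no others.

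### 1.2 Preliminaries

We identify an additively separable hedonic game with binary and symmetric preferences with its *underlying graph* $G=(N,E)$, whose vertices are the agents and whose edges join friends. The graph is *subcubic* if its maximum degree is at most 3. The *utility* $u_x(S)$ of agent $x$ for a set $S$ is the number of neighbours of $x$ in $S$.

For a partition $\pi$ of $N$, let $\pi(x)$ be the part containing $x$. If all parts have size $k$, then $\pi$ is a *$k$-partition* and its parts are *coalitions*. Parts need not be connected. Agent $x$ *envies* $y$ if
$$u_x(\pi(y)\setminus\{y\})>u_x(\pi(x)).$$
The envy is *weakly justified* if, in addition, every neighbour of $y$ in $\pi(y)$ is a neighbour of $x$. A partition without envy is *envy-free*.

**Problem 1.1.** $\mathrm{EF}(k,\Delta)$

*Input:* a graph $G=(N,E)$ with maximum degree at most $\Delta$, where $k$ divides $|N|$.

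*Question:* does $G$ have an envy-free $k$-partition?

We also use partitions with arbitrary part sizes. Agent $x$ is *content* in $\pi$ if $u_x(\pi(x))\ge u_x(S)$ for every $S\in\pi$. The partition is *Nash stable* if every agent is content.

### 1.3 Our contribution

Table 1 lists our main results. Unless P = NP, the hardness theorem of [13] for envy-freeness extends, with its degree bound, precisely to the sizes $k\ge3$ that are not divisible by 60. The conjecture in [13] does not say whether the degree bound may depend on $k$. If it may, then Corollary 3.8 confirms the conjecture for envy-freeness.

| coalition size $k\ge3$ | maximum degree | result | shown in |
|---|---|---|---|
| not divisible by 60 | 3 | NP-complete | Thm. 3.7 |
| divisible by 60 | 3 | decidable in linear time | Thm. 4.6 |
| sufficiently large multiple of 60 | 3 | always exists with at least $1400k^2$ agents | Thm. 4.8 |
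| any | $O(\log k)$ | NP-complete | Cor. 3.8 |

*Table 1. Existence of an envy-free $k$-partition, for fixed $k$ and binary symmetric preferences. The number of agents is a multiple of $k$.*

#### 1.3.1 Structure of the paper

In Section 2 we relate envy-freeness to Nash stability and prove the bound of six. Section 3 contains the reductions, and Section 4 treats multiples of 60. Section 5 lists open questions.

### 1.4 Related work

#### 1.4.1 Envy-freeness and restricted coalition size

The closest work is [13]. We use its hardness theorem for $k=3$ and its observation that a triangle must be either "open" or "closed".

Li et al. [12] studied approximately envy-free partitions of a graph into balanced parts, and Shah and Viswanathan [17] gave approximation guarantees in terms of the maximum degree and the number of parts. Deligkas et al. [9] studied the complexity of exact envy-freeness. For binary utilities, they proved hardness on trees and gave a polynomial-time algorithm when both the treewidth and the number of parts are constant. In our problem the coalition size is constant and the number of parts grows. We know of no earlier classification of $\mathrm{EF}(k,3)$ for $k>3$.

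#### 1.4.2 Other solution concepts

Nash stability is a standard concept in hedonic games [5]. Nash stable partitions of a graph into two parts are the *satisfactory partitions* of Gerber and Kobler [11]. Bazgan, Tuza and Vanderpooten [2] showed that their existence can be decided in polynomial time for maximum degree at most 4.

Lemma 2.6 below is a standard tool from that literature [3, 18]. Theorem 2.7 is akin to known results on matching cuts in subcubic graphs [6, 14], but allows more than two parts. Peters [15] applied Courcelle's theorem to hedonic games of bounded degree and treewidth. Our algorithm uses the familiar combination of that theorem with an excluded minor theorem.

## 2 Nash stable partitions

In Section 2.1 we collect basic properties of Nash stable partitions. In Section 2.2 we show that every subcubic graph has one with small parts.

### 2.1 Basic properties

The following restatement of the definition is used throughout.

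**Observation 2.1.** *In a subcubic graph, a non-isolated agent is content if and only if it has a neighbour in its own part and at most one neighbour in each other part.*

**Lemma 2.2.** *Let $k\ge3$ and let $G$ have maximum degree $\Delta\le\max\{3,k-1\}$. A $k$-partition is envy-free if and only if it is Nash stable.*

*Proof.* A content agent envies nobody. Conversely, suppose that $x$ has utility $u$ and has more than $u$ neighbours in another coalition $S$. Then $2u+1\le\Delta$, so $u+1\le k-1$. Choose $u+1$ neighbours of $x$ in $S$ and a further member $y$ of $S$. Then $x$ envies $y$. ∎

Maximum degree 2 cannot give hardness for any $k$, unless P = NP.

**Observation 2.3.** *For every fixed $k\ge3$, $\mathrm{EF}(k,2)$ is solvable in polynomial time.*

*Proof.* Here Nash stability only requires each non-isolated agent to have a neighbour in its coalition. Equivalently, each coalition is a disjoint union of isolated agents and paths of two or three agents. Dynamic programming over the components finds the attainable numbers of paths of each size. Dynamic programming over the coalitions then tests whether they can be packed. ∎

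In a given partition, a triangle is *closed* if it lies in one part and *open* if it meets three parts.

**Lemma 2.4.** *Let $\pi$ be a Nash stable partition of $G$.*

*(a) Every component of $G$ that is complete or isomorphic to $K_{2,3}$ lies within one part.*

*(b) If $G$ is subcubic, then every triangle is open or closed.*

*Proof.* If a complete component is split, then an agent in its smallest share is not content. If a $K_{2,3}$ component is split, then its shares have sizes 2 and 3, and the smaller share is an edge. One end of this edge has two neighbours in the larger share, so it is not content.

For (b), if a part contains exactly two agents of a triangle, then the third agent is not content. ∎

**Lemma 2.5.** *Let $G$ be subcubic, let $\pi$ be Nash stable, and let $X\in\pi$. Replacing $X$ by the parts of a Nash stable partition $\rho$ of $G[X]$ gives a Nash stable partition of $G$.*

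*Proof.* Agents outside $X$ clearly remain content. A non-isolated agent $x\in X$ has a neighbour in $X$, and hence one in $\rho(x)$. It has at most one neighbour in each other part of $\rho$, and at most one in each part of $\pi$ other than $X$. ∎

We call this operation *refining* $X$.

### 2.2 Parts of size at most six

A non-empty set is *cohesive* if each of its members has at least half of its neighbours in the set. The members of a cohesive set are content in any partition that keeps them together. In a subcubic graph every cycle is cohesive. So is every path joining two distinct agents of degree at most 2.

**Lemma 2.6.** *Let $G$ be subcubic.*

*(a) If $A_1,\dots,A_r$ are disjoint cohesive sets, then there is a Nash stable partition $\{B_1,\dots,B_r\}$ with $A_i\subseteq B_i$ for every $i$.*

*(b) Every cohesive set $A$ lies in a cohesive set $\overline A$ such that $|\overline A|\le2|A|$, the set $N\setminus\overline A$ is empty or cohesive, and $\overline A$ avoids every cohesive set that $A$ avoids.*

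*Proof.* For (a), assign the remaining agents to the $r$ sets so as to maximise the number of edges inside sets. These agents are content by maximality.

For (b), repeatedly add an agent that has more than half of its neighbours in the current set. At most $|A|$ edges leave the set initially, and each addition reduces this number. No member of a cohesive set disjoint from $A$ can be the first of that set to be added. ∎

**Theorem 2.7.** *Every subcubic graph has a Nash stable partition into connected parts of size at most 6.*

*Proof.* The components of a graph form a Nash stable partition. By Lemma 2.5 and induction, it therefore suffices to find a Nash stable partition with at least two parts when $G$ is connected and $|N|\ge7$. In each case below we assume that the earlier cases do not apply.

*Case 1: $G$ contains a triangle $A$.* Then $|\overline A|\le6$, and we take $\{\overline A,N\setminus\overline A\}$.

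*Case 2: $G$ contains $K_{2,3}$, with sides $\{x,y\}$ and $\{a,b,c\}$.* Among the other agents, choose $z$ with the most neighbours in $\{a,b,c\}$, and label the agents so that $z$ is adjacent to $c$. Each of $a,b,c$ has at most one neighbour besides $x$ and $y$. Hence, by the choice of $z$, no agent has neighbourhood exactly $\{a,b\}$.

Let $P$ consist of $x$, $a$, and any neighbour of $a$ of degree 1. Let $Q$ consist of $y$, $b$, and any neighbour of $b$ of degree 1. Let $Z=N\setminus(P\cup Q)$.

Each of $x,y,c$ has one neighbour in each part. Agent $a$ has the neighbours $x\in P$ and $y\in Q$, and no other neighbour in $Q$. So $a$ is content, and similarly $b$ is content. The agents of degree 1 in $P\cup Q$ are content. Every other agent lies in $Z$, and its neighbours outside $Z$ lie in $\{a,b\}$. Its neighbourhood is none of $\varnothing,\{a\},\{b\},\{a,b\}$, so it has a neighbour in $Z$ and is content.

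*Case 3: at least four agents have degree at most 2.* Pair up four of them, and join each pair by a path in a fixed spanning tree. The symmetric difference of the two edge sets is a forest in which these four agents have degree 1 and all others have degree 0 or 2. It consists of two disjoint cohesive paths, so Lemma 2.6(a) applies.

*Case 4: at most three agents have degree at most 2.* Then $G$ is not a tree. Let $C$ be a shortest cycle. No agent outside $C$ has two neighbours on $C$, since this would give a shorter cycle or a $K_{2,3}$.

Let $A$ consist of $C$ and its neighbours of degree 1. This set is cohesive. If $A=N$, then every agent on $C$ has degree 2 or its own neighbour of degree 1. This is impossible because $|C|\ge4$. Every agent outside $A$ has at most one neighbour in $A$, and has degree at least 2 if it has one. Thus $\{A,N\setminus A\}$ is Nash stable. ∎

The bound is tight. Take two triangles sharing an edge, and attach a pendant agent to each of the two agents of degree 2. If either triangle were open, one end of the shared edge would have no neighbour in its part. So every Nash stable partition keeps all six agents together.

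## 3 Coalition sizes not divisible by 60

In this section we prove the hardness results. By Lemma 2.2 we may work with Nash stable $k$-partitions. Sections 3.1 and 3.2 give two direct reductions, and Section 3.3 covers the remaining sizes by padding.

Both reductions start from the following NP-complete problem [10, problem SP1].

**Problem 3.1.** Bounded three-dimensional matching

*Input:* disjoint sets $X_1,X_2,X_3$ of $t$ elements each, and a set $T\subseteq X_1\times X_2\times X_3$ of $s$ triples, such that each element lies in at most three triples.

*Question:* does $T$ contain a *perfect matching*, that is, a set of triples covering each element exactly once?

We may assume that every element lies in some triple, so $t\le s\le3t$.

### 3.1 Coalitions of size four

Construct an agent for each element. For each triple $(e_1,e_2,e_3)\in T$, construct a gadget of nine agents $a_i,b_i,c_i$, where $1\le i\le3$. Make $a_1,a_2,a_3$ a triangle, and join each $b_i$ to $a_i$, $c_i$ and $e_i$.

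Now take two copies of this graph. For each triple, join its two copies of $c_3$ by an edge. Finally, add $s-t$ components that each consist of one edge. The resulting graph $G$ is subcubic, has $20s+4t$ agents, and has no isolated agent.

**Lemma 3.2.** *If $T$ contains a perfect matching, then $G$ has a Nash stable 4-partition.*

*Proof.* For each triple in the matching, form the three coalitions $\{a_i,b_i,c_i,e_i\}$ in both copies. For each other triple, form $\{a_1,a_2,a_3,b_3\}$ and $\{b_1,c_1,b_2,c_2\}$ in both copies, and combine its two copies of $c_3$ with one of the added components.

Every agent has a neighbour in its coalition. The edges leaving any one coalition end at distinct agents. So every agent is content. ∎

**Lemma 3.3.** *If $G$ has a Nash stable 4-partition, then $T$ contains a perfect matching.*

*Proof.* Consider the first copy, and let $T'$ be the set of triples whose triangles are open. Recall that every agent has a neighbour in its coalition.

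Suppose that a triple's triangle is open, and let $i\in\{1,2\}$. Both $a_i$ and $c_i$ must be with $b_i$. The fourth member of this coalition is adjacent to one of these three agents and is not in the triangle, so it is $e_i$. Hence no two triples of $T'$ share an element of $X_1\cup X_2$. In particular, $|T'|\le t$.

Suppose instead that the triangle is closed. The fourth member of its coalition is some $b_i$. Since $c_1$ and $c_2$ have degree 1, it is $b_3$. So $b_3$ is not with $e_3$.

Every element of $X_3$ is with the agent $b_3$ of some triple containing it, and this triple must therefore lie in $T'$. Thus $T'$ covers $X_3$. It follows that $|T'|=t$ and that $T'$ is a perfect matching. ∎

### 3.2 Coalition sizes with remainder two

Let $q\in\{3,4,5\}$ and $k\equiv2\pmod q$. We assume that $k\ge5$, $k\ge6$ or $k\ge12$, respectively. Let $R_3=K_3$, $R_4=K_4$ and $R_5=K_{2,3}$. Define
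$$
f(x)=\begin{cases}
\tfrac12\,(x\bmod3)&\text{if }q=3,\\
\tfrac12\min_{j\in\mathbb Z}|x-4j|&\text{if }q=4,\\
\tfrac14\,(2x\bmod5)&\text{if }q=5.
\end{cases}
$$
In each case $f(x+y)\le f(x)+f(y)$, $f(q)=0$ and $f(k)=1$. Let $g(d)=f(1+d)-d\,f(3)/3$. The values that we need are as follows.

| $q$ | $f(3)$ | $g(0)$ | $g(1)$ | $g(2)$ | $g(3)$ |
|---|---|---|---|---|---|
| 3 | 0 | 1/2 | 1 | 0 | 1/2 |
| 4 | 1/2 | 1/2 | 5/6 | 1/6 | −1/2 |
| 5 | 1/4 | 1/2 | 11/12 | 1/12 | 1/2 |

In particular, $d=1$ is the unique maximiser of $g$ on $\{0,1,2,3\}$.

Replace the matching instance by four disjoint copies of itself, and let $s$, $t$ and $T$ refer to the enlarged instance. Construct an agent for each element. For each triple $(e_1,e_2,e_3)$, construct a triangle $a_1,a_2,a_3$ and join each $a_i$ to $e_i$. Let
$$m=3t+(s-t)f(3).$$
Add components isomorphic to $R_q$ until there are $km$ agents. For $q=3,4,5$, the number of agents to be added is, respectively,
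$$3t(k-2)-3(s-t),\qquad 3t(k-2)+\tfrac{s-t}{2}(k-6),\qquad 3t(k-2)+\tfrac{s-t}{4}(k-12).$$
Each is a non-negative multiple of $q$, so the construction is valid. The resulting graph $G$ is subcubic and has no isolated agent.

**Lemma 3.4.** *If $T$ contains a perfect matching, then $G$ has a Nash stable $k$-partition.*

*Proof.* Use the same matching in all four copies. For each triple in it, form the three pairs $\{a_i,e_i\}$. This gives $3t$ pairs and leaves $s-t\le2t$ triangles.

If $q=3$, add each remaining triangle to a different pair. If $q=4$ or $q=5$, group the remaining triangles in twos or fours, respectively, taking the members of each group from different copies. We obtain $m$ sets whose sizes are at most $k$ and congruent to $k$ modulo $q$. Fill them to size $k$ with the copies of $R_q$.

Every agent has a neighbour in its coalition. The edges leaving a pair end at distinct triangle agents, and the edges leaving a remaining triangle end at distinct elements of its own copy. So nobody has two neighbours in another coalition. ∎

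**Lemma 3.5.** *If $G$ has a Nash stable $k$-partition, then $T$ contains a perfect matching.*

*Proof.* For each element $e$, let $d_e$ be the number of open triangles adjacent to $e$. There are $s-\frac13\sum_e d_e$ closed triangles.

Each agent of an open triangle must be with its adjacent element. By Lemma 2.4, every coalition is therefore a disjoint union of copies of $R_q$, closed triangles, and sets consisting of an element $e$ and its $d_e$ neighbours in open triangles. Applying the subadditivity of $f$ within each coalition gives
$$
\begin{aligned}
m=mf(k)&\le\sum_e f(1+d_e)+\Big(s-\frac13\sum_e d_e\Big)f(3)\\
&=sf(3)+\sum_e g(d_e)\;\le\; sf(3)+3t\,g(1)=m.
\end{aligned}
$$
Equality holds throughout, so $d_e=1$ for every $e$. The open triangles thus correspond to a perfect matching. ∎

### 3.3 The remaining sizes

**Lemma 3.6.** *Let $q\ge2$ and $3\le h\le q+1$, where $h\ne q$. Let $k\ge h$ and $k\equiv h\pmod q$. Let $R$ be a graph on $q$ agents that is complete or isomorphic to $K_{2,3}$. Suppose that $G$ has $hm$ agents, none isolated, and form $G'$ by adding $m(k-h)/q$ disjoint copies of $R$. Then $G$ has a Nash stable $h$-partition if and only if $G'$ has a Nash stable $k$-partition.*

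*Proof.* For the first direction, add $(k-h)/q$ copies of $R$ to each coalition.

Conversely, by Lemma 2.4(a), the number of agents of $G$ in each coalition is congruent to $h$ modulo $q$. The only such non-negative number below $h$ is 1, which arises when $h=q+1$. It is excluded because every agent of $G$ needs a neighbour. Each of the $m$ coalitions therefore contains at least $h$ agents of $G$, and hence exactly $h$. Restricting the partition to $G$ preserves Nash stability. ∎

**Theorem 3.7.** *For every fixed $k\ge3$ that is not divisible by 60, $\mathrm{EF}(k,3)$ is NP-complete, even on graphs without isolated agents.*

*Proof.* Membership in NP is clear. For $k=3$, hardness is the theorem of [13, Section 2.2], whose reduction produces subcubic graphs of minimum degree 2. Section 3.1 covers $k=4$. Section 3.2 covers $k\equiv2\pmod3$ and $k\equiv2\pmod4$, including $k=6$.

If $k$ is odd, apply Lemma 3.6 with $h=3$ and $R=K_2$. If $k\equiv1\pmod3$, apply it with $h=4$ and $R=K_3$.

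In all remaining cases, 12 divides $k$ and 5 does not. If $k\equiv2\pmod5$, then Section 3.2 applies, since $k\ge12$. If $k\equiv1,3$ or $4\pmod5$, apply Lemma 3.6 with $R=K_{2,3}$ and $h=6,3$ or $4$, respectively. All of the constructions take polynomial time. ∎

**Corollary 3.8.** *For every fixed $k\ge3$, $\mathrm{EF}(k,\Delta)$ is NP-complete for some $\Delta=O(\log k)$. In particular, $\mathrm{EF}(60,6)$ is NP-complete.*

*Proof.* Let $q(k)$ be the least $q\ge4$ with $k\bmod q\ge3$. We show by induction on $k$ that deciding the existence of a Nash stable $k$-partition is NP-hard on graphs with no isolated agent and maximum degree at most $q(k)-1$.

By Theorem 3.7, both this claim and the corollary hold unless 60 divides $k$. In that case $q=q(k)\le k-3$. Let $h=k\bmod q$. Then $3\le h<q$ and $q(h)\le h+1\le q$. The induction hypothesis for $h$ and Lemma 3.6 with $R=K_q$ give the claim, and Lemma 2.2 transfers it to envy-freeness.

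Every positive integer below $q(k)$ divides $k(k-1)(k-2)$. Chebyshev's bound $\operatorname{lcm}(1,\dots,x)=2^{\Omega(x)}$ gives $q(k)=O(\log k)$. Finally, $q(60)=7$. ∎

## 4 Coalition sizes divisible by 60

Throughout this section graphs are subcubic, $k$ is a fixed multiple of 60, and $M=22k$.

We would like to combine the small parts of Theorem 2.7 into coalitions. The difficulty is that an agent becomes envious if two of its neighbours are placed together in another coalition. In Section 4.1 we show how to avoid this when there are many interchangeable parts. Section 4.2 gives the algorithm, and Section 4.3 gives the existence result.

### 4.1 Assembling coalitions

**Lemma 4.1.** *A multiset of integers from $\{1,\dots,6\}$ whose sum is divisible by 60 can be split into multisets of sum 60.*

*Proof.* It suffices to extract sum 60 when the total is at least 120.

Any multiset from $\{1,2,3,6\}$ of sum at least 8 contains one of sum 6. Indeed, suppose that it has no 6 and at most one 3. If its 1s and 2s total at least 6, then some of them total 6. Otherwise they total 5 and a 3 is present, and some of them total 3.

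We can therefore combine the entries from $\{1,2,3,6\}$ into sixes, leaving a sum of at most 7 unused. We obtain $a$ sixes, $b$ fives and $c$ fours, where $6a+5b+4c\ge113$. If $b\ge12$ or $c\ge15$, we are done. Otherwise $6a+4c\ge58$ and $a\ge1$.

Sixes and fours can be combined into twelves, leaving a sum of at most 14 unused. If $b\le5$, then $6a+4c\ge88$, and we take five twelves. If $b\ge6$, we take six fives, one six, and two twelves formed from the remaining sixes and fours, which total at least 52. ∎

Call a part of a partition *common* if its size is at most 6 and at least $M$ parts have this size. Call the other parts *rare*.

**Lemma 4.2.** *Let $k$ divide $|N|$ and let $\pi$ be Nash stable. Suppose that each rare part $X$ can be assigned common parts of total size $k-|X|$, with no part assigned twice. Then $G$ has an envy-free $k$-partition.*

*Proof.* The unassigned common parts have total size divisible by $k$. By Lemma 4.1, we can arrange all the parts in groups of total size $k$, each containing at most one rare part.

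Say that two parts *conflict* if some agent outside both has a neighbour in each. At most $3|X|$ outside agents are adjacent to a part $X$. Each of them has a neighbour in its own part, and so at most one further neighbour. Thus $X$ conflicts with at most $3|X|$ parts.

Among all such arrangements, choose one with the fewest conflicting pairs inside groups. Suppose that a group $\Gamma$ contains a conflicting pair. One member $X$ of this pair is common.

At most $3k$ parts conflict with a member of $\Gamma$. At most 18 groups, including $\Gamma$, contain a part that conflicts with $X$, and these groups contain at most $18k$ parts. Since $M>21k$, some part $X'$ of size $|X|$ belongs to neither collection. Exchanging $X$ and $X'$ removes a conflicting pair and creates none, which is a contradiction.

So no group contains a conflicting pair. Merging each group gives a Nash stable $k$-partition by Observation 2.1. ∎

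**Lemma 4.3.** *Given a Nash stable partition, we can refine all but fewer than $63M$ of its parts so that, in the resulting Nash stable partition, every part produced by a refinement is connected and common.*

*Proof.* For each part $X$, fix a partition of $G[X]$ as in Theorem 2.7. Let the *type* of $X$ be the set of part sizes that occur in it. There are at most 63 types. Refine exactly those parts whose type occurs at least $M$ times. ∎

### 4.2 A linear-time algorithm

We show that a graph of large treewidth always has an envy-free $k$-partition. The main step is the next lemma, which lets us create parts whose sizes have no common factor.

**Lemma 4.4.** *Suppose that $A_1,A_2,A_3$ are disjoint cohesive sets, and that some component $K$ of $G-(A_1\cup A_2\cup A_3)$ has a neighbour in each of them. Then, for every integer $p\ge2$, some Nash stable partition of $G$ has a part whose size is not divisible by $p$.*

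*Proof.* Choose $A_1,A_2,A_3$ and $K$ with $|K|$ as small as possible. Extend the three sets to a partition $\{B_1,B_2,B_3\}$ of $N\setminus K$ that maximises the number of edges inside parts. The added agents have no neighbours in $K$, and each $A_i$ is cohesive. Hence all agents outside $K$ are content, however we distribute $K$ among the sets $B_i$ and new parts.

After relabelling, we shall find one Nash stable partition containing the part $B_1$ and another containing a part $B_1\cup\{v\}$, where $v\in K$. This proves the lemma. If $K=\{v\}$, we add $v$ to $B_2$ or to $B_1$. So assume that $|K|\ge2$.

Call an agent of $K$ an *$i$-contact* if it has a neighbour in $A_i$. The minimality of $K$ has the following consequence.

> (∗) Let $\{i,j,l\}=\{1,2,3\}$, and let $Q$ be a path in $K$, possibly a single agent, from a $j$-contact to an $l$-contact. Then there is no non-empty $D\subseteq K\setminus Q$ such that $A_i\cup D$ is cohesive.

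Indeed, the component of $G[K\setminus D]$ containing $Q$ would have neighbours in $A_i\cup D$, $A_j$ and $A_l$.

No agent $v\in K$ has two neighbours in the same $A_i$. Otherwise $v$ has exactly one neighbour in $K$, the set $K\setminus\{v\}$ is connected and contains all contacts of the other two kinds, and $D=\{v\}$ violates (∗). Hence $\{B_1,B_2,B_3,K\}$ is Nash stable. It remains to construct the second partition.

*Case 1: some agent $v$ is a contact of two kinds, say 1 and 2.* Its third neighbour $w$ lies in $K$. Either $w$ has a second neighbour in $K$, or $K=\{v,w\}$ and $w$ is a 3-contact. In both situations $w$ is not both a 1-contact and a 2-contact. By symmetry, assume that it is not a 1-contact.

Move $v$ to $B_1$. If $K=\{v,w\}$, also move $w$ to $B_3$. Then $v$ has neighbours in three different parts, including its own. Agent $w$ has a neighbour in its own part, and $v$ is its only neighbour in $B_1\cup\{v\}$. The other agents of $K$ are unaffected. So the partition is Nash stable.

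*Case 2: every agent of $K$ has at most one neighbour outside $K$.* Let $Q$ be a shortest path in $K$ joining contacts of different kinds, say 2 and 3. It has at least two agents and contains no 1-contact. Each of its agents has at most one neighbour in $K\setminus Q$.

Let $v$ be a 1-contact, and let $F$ be the component of $G[K\setminus Q]$ containing $v$. Then $F$ contains no cycle, no agent of degree at most 2 in $G$, and no 1-contact other than $v$. Otherwise that cycle, or a path in $F$ from $v$ to that agent, would be a set $D$ violating (∗).

Thus $F$ is a tree, and each of its agents has at least two neighbours in $K$. Leave $v$ along each of its two edges in $K$, and continue within $K$ without turning back until $Q$ is reached. The two paths share only $v$ within $F$, and they end at different agents of $Q$. Substituting them for the intervening segment of $Q$ gives a path $P$ from a 2-contact to a 3-contact, with $v$ in its interior. The two neighbours of $v$ on $P$ lie in $F\cup Q$, so they are not 1-contacts.

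Add $v$ to $B_1$. Add the side of $P-v$ that contains the first end of $P$ to $B_2$, and the other side to $B_3$. Distribute $K\setminus P$ between these last two parts so as to maximise the number of edges inside parts. Every agent of $K\setminus\{v\}$ has at most one neighbour in $B_1\cup\{v\}$. We check that all agents of $K$ are content.

- Agent $v$ has one neighbour in each part.
- An agent of $P-v$ that is not adjacent to $v$ has two neighbours in its own part.
- A neighbour of $v$ on $P$ has a neighbour in its own part. Its third neighbour, if there is one, is not in the part of $v$.
- An agent of $K\setminus P$ has a neighbour in $K\setminus\{v\}$. By maximality, it has at least as many neighbours in its own part as in the other of the last two parts. In particular, it has at least one neighbour in its own part. ∎

We use the theorem of Robertson and Seymour [16] that, for each planar graph $J$, the graphs with no $J$ minor have bounded treewidth. If $J$ is subcubic, then a graph with a $J$ minor contains a subdivision of $J$ as a subgraph.

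**Lemma 4.5.** *There is a constant $w(k)$ such that every subcubic graph of treewidth greater than $w(k)$, whose number of agents is divisible by $k$, has an envy-free $k$-partition.*

*Proof.* Let $Y$ consist of three disjoint triangles and one further vertex, which is adjacent to one vertex of each triangle. Let $L=6Mk$. The disjoint union of $18L$ copies of $Y$ is planar and subcubic. So, for a suitable $w(k)$, the graph $G$ contains $18L$ disjoint subdivisions of $Y$.

These subdivisions have minimum degree 2, so they are cohesive. By Lemma 2.6(a), they lie in different parts of a Nash stable partition. Lemma 4.4 applies to the graph induced by each of these parts, with the three subdivided triangles as the cohesive sets.

Allocate $6L$ of the parts to each $p\in\{2,3,5\}$. Refine each part using Lemma 4.4 with its value of $p$, and then refine all resulting parts using Theorem 2.7. If a set whose size is not divisible by $p$ is split, then some piece has size not divisible by $p$. We therefore obtain a Nash stable partition into parts of size at most 6 in which, for each $p$, at least $6L$ parts have size not divisible by $p$.

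Let $S$ be the set of sizes that occur at least $L$ times. None of 2, 3 and 5 divides every member of $S$. Since $S\subseteq\{1,\dots,6\}$, it contains 1 or two coprime integers. Every integer of at least 20 is therefore a sum of members of $S$, with repetition allowed.

There are fewer than $6M$ rare parts, and each rare part $X$ has $k-|X|\ge54$. Each can thus be completed to size $k$ using at most $k$ parts with sizes in $S$. The choice of $L$ ensures that enough of these are available, so Lemma 4.2 applies. ∎

Two further results are needed. For fixed $w$, Bodlaender's algorithm [4] finds a tree decomposition of width at most $w$, or reports that none exists, in linear time. Given such a decomposition, Courcelle's theorem [7, 8] decides in linear time any fixed property expressible in monadic second-order logic with quantification over vertices, edges, and sets of either.

**Theorem 4.6.** *For every fixed $k$ divisible by 60, $\mathrm{EF}(k,3)$ is solvable in $O(|N|)$ time.*

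*Proof.* Run Bodlaender's algorithm with $w=w(k)$. If the treewidth exceeds $w$, answer "yes", which is correct by Lemma 4.5. Otherwise, test the following property.

> $G$ has a Nash stable partition in which fewer than $63M$ parts have size $k$ and every other part is connected and common.

This property implies that an envy-free $k$-partition exists, by Lemma 4.2. The converse follows from Lemmas 2.2 and 4.3.

The property is expressible in monadic second-order logic. The parts of size $k$ are specified by a bounded number of vertex variables. The other parts are specified as the components of an edge set on the remaining agents. The relation of belonging to the same part is then definable. Given this relation, both Observation 2.1 and the definition of a common part are first-order conditions, because $k$ and $M$ are constants. Courcelle's theorem completes the proof. ∎

### 4.3 Large coalitions

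**Lemma 4.7.** *There is an absolute constant $k_0$ such that every subcubic graph whose number of agents is divisible by 60 has a Nash stable partition in which every part has size divisible by 60 and at most $k_0$.*

*Proof.* Let $n=|N|$. By Lemma 2.5 and induction, it suffices to find a Nash stable partition into two parts, of sizes divisible by 60, whenever $n$ is sufficiently large.

Let $U$ be a possibly empty union of cohesive sets, with $|U|\le n/4$. We claim that $N\setminus U$ contains a cohesive set of size $O(\log n)$. An isolated agent would form such a set, so assume that $N\setminus U$ contains none.

Let $n'=n-|U|$. Add to $G-U$ a vertex $z$ adjacent to all remaining agents whose degree in $G$ is 1 or 2. Credit each remaining agent with half of each of its edges in $G$, and with the whole of its edge to $z$. Each receives at least $3/2$. At most $|U|$ edges leave $U$, so the new graph has at least
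$$\tfrac32n'-\tfrac12|U|\ge\tfrac43n'$$
edges. For large $n$ its average degree is at least $5/2$. Any graph of average degree at least $5/2$ has a cycle of length logarithmic in its order [1]. Deleting $z$ from this cycle, if it is present, leaves a cycle of $G$ or a path joining two agents of degree at most 2. This proves the claim.

Starting with $U=\varnothing$, repeatedly take such a set $A$ and add the set $\overline A$ of Lemma 2.6(b) to $U$, until $|U|>n/4$. This produces $\Omega(n/\log n)$ disjoint cohesive sets of size $O(\log n)$, each with a cohesive complement. Each is within distance 2 of only $O(\log n)$ others. For large $n$, we can therefore choose 60 of them at pairwise distance at least 3.

By the pigeonhole principle applied to partial sums, some non-empty subfamily of these 60 sets has a union $W$ whose size is divisible by 60. The set $W$ is cohesive, and $W\ne N$ for large $n$. An agent outside $W$ is adjacent to at most one set of the subfamily, so $N\setminus W$ is also cohesive. Hence $\{W,N\setminus W\}$ is Nash stable. ∎

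**Theorem 4.8.** *Let $k\ge k_0$ be divisible by 60. Every subcubic graph whose number of agents is divisible by $k$ and at least $1400k^2$ has an envy-free $k$-partition.*

*Proof.* Apply Lemma 4.7 and then Lemma 4.3. Fewer than $63M$ parts are rare, and each has size divisible by 60 and at most $k$. By Lemma 4.1, the common parts can be arranged in bundles of total size 60. Since $|N|\ge63Mk=1386k^2$, there are enough bundles to complete every rare part to size $k$. Lemma 4.2 now applies. ∎

The divisibility condition is necessary. If a coalition size is not divisible by 60, then it is not divisible by some $q\in\{3,4,5\}$. By Lemmas 2.2 and 2.4(a), no disjoint union of copies of $R_q$ has an envy-free partition into coalitions of that size.

## 5 Conclusion

We have classified the complexity of deciding whether an envy-free $k$-partition exists, for every fixed $k\ge3$, when preferences are binary and symmetric and the maximum degree is 3. The problem is NP-complete unless 60 divides $k$, in which case it is solvable in linear time. The constants in our algorithm are very large.

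McKay, Cseh and Manlove also proved NP-completeness for weakly justified envy-freeness with $k=3$ and maximum degree 3. An envy-free partition has no weakly justified envy. So, for the sizes in Theorem 4.8, that problem has only finitely many "no" instances, and their second theorem also fails to extend to every $k$ with the same degree bound, unless P = NP. A complete classification for weakly justified envy remains open.

We leave two further questions. First, does the conclusion of Theorem 4.8 hold for every multiple of 60? Second, is there a single degree bound for which the problem is NP-complete for every $k\ge3$? For $k=60$, our results show that the least such bound is 4, 5 or 6, unless P = NP.
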